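\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\ARI}{ARI}

\begin{document}

\title{Network Clustering via Maximizing Modularity:\\ A Sharp Threshold for Detecting the Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modularity maximization is used to find the communities of a network, yet its worst-case theory is mostly about the value of the objective. We ask how large the maximum modularity $Q_{OPT}$ must be before one can find a clustering that resembles the optimal community structure (CS) better than chance. When the optimal CS has at most $k$ communities, there is a sharp threshold at $Q_{OPT}=1-2/k$. Above it, the optimal CS can be detected in every network, given unlimited time, even after an adversary alters a small fraction of the edges. Below it this is impossible. Moreover, unless \textbf{NP}~=~\textbf{RP}, below the threshold no efficient algorithm attains any fixed positive adjusted Rand index with the optimum, even on an unaltered simple regular graph whose optimum is unique. We also give a semidefinite algorithm that detects $k$ equal communities when $Q_{OPT}>(1-1/k)\cos(\pi/2k)$, and we determine exactly when two given clusterings can both be optimal.
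\end{abstract}

\section{Introduction}
Social, biological and technological networks often contain groups of nodes with many links inside and few outside. A division into such groups is called a \emph{community structure} (CS). A standard way to look for one is to maximize the modularity of Newman and Girvan \cite{NG}. What users take from this computation is the division itself, and they hope that it resembles the CS $\cC^*$ attaining the maximum value $Q_{OPT}$.

Dinh, Li and Thai \cite{DLT} proved that $Q_{OPT}$ has no multiplicative approximation unless \textbf{P}~=~\textbf{NP}, and they gave an additive one. They also showed that a nearly optimal CS need not resemble $\cC^*$, by transforming a graph so that the values of all its clusterings fall in any prescribed interval. To reach high values, their transformation adds isolated vertices that carry most of the total degree. All the transformed clusterings agree on these vertices, so high modularity may still force some agreement.

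This paper studies the following questions. How large must $Q_{OPT}$ be for a network to reveal anything reliable about $\cC^*$? When can an efficient algorithm find a clustering, of any modularity, that is similar to $\cC^*$? We measure similarity by the adjusted Rand index (ARI), which is $1$ for identical clusterings and $0$ for independent ones. Suppose that $\cC^*$ has at most $k$ communities, so that $Q_{OPT}\le 1-1/k$. Our answers are the following.
\begin{itemize}
\item The optimal CS can be detected from a slightly perturbed network \emph{exactly when the promised modularity exceeds $1-2/k$} (Theorem~\ref{th:main}). For two communities any fixed positive modularity suffices. For ten communities, modularity $0.8$ does not.
\item Below $1-2/k$, \emph{no polynomial-time algorithm attains any fixed positive ARI with $\cC^*$}, unless \textbf{NP}~=~\textbf{RP} (Theorems~\ref{th:weighted} and~\ref{th:simple}). This holds without perturbation, on simple regular graphs with a unique optimum consisting of $k$ equal communities. Taking $k$ large gives hardness at modularity arbitrarily close to $1$.
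\item A semidefinite algorithm attains positive ARI with an optimum of $k$ equal communities once $Q_{OPT}>(1-1/k)\cos(\pi/2k)$ (Theorem~\ref{th:sdp}).
\item For every two clusterings we find all the values of $Q_{OPT}$ at which both can be optimal (Theorem~\ref{th:pair}). We also determine, near the threshold and up to an additive $k$, how many pairwise independent optima with $k$ equal communities a network can have (Theorem~\ref{th:count}).
\end{itemize}

\textbf{Related work.} Maximizing modularity is \textbf{NP}-hard \cite{Brandes} and \textbf{APX}-hard \cite{DD}. The additive error of \cite{DLT} was reduced to $0.42084$ in \cite{KMM} and recently to $0.3790$ in \cite{GM}. All these results concern the value. Our hard instances have explicit solutions with vanishing additive error.

Good et al.\ \cite{Good} showed that there can be exponentially many high-scoring clusterings; see also \cite{HS}. Aref et al.\ \cite{Aref} found experimentally that heuristics often return clusterings unlike any optimum. McDiarmid and Skerman \cite{MS} note that the optimal value is robust to edge changes while the optimal partition is not. For the stochastic block model there is a theory of detectability thresholds \cite{Decelle}, and at large degree optimal \cite{BC} and near-optimal \cite{Bhamidi} partitions are close to the planted one. Guarantees for individual graphs have used a spectral gap or a convex relaxation \cite{PSZ,Meila}. We know of no earlier threshold that holds for all graphs and depends only on $k$ and $Q_{OPT}$.

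Several of our tools are borrowed. Louf et al.\ \cite{Louf} analyze when splitting a community improves modularity. Lemma~\ref{le:cert} adapts the Hoffman bound for powers of complete graphs, as used by Alon et al.\ \cite{ADFS}. Hardness of approximating a witness, as opposed to a value, was studied in \cite{KS,FLN}, and pruning a list of witness prefixes is a classical technique \cite{OW}. Our algorithm combines hyperplane rounding \cite{GW}, Nesterov's inequality \cite{Nesterov} and the minimum-norm projection of Hopkins and Steurer \cite{HSt}.

\textbf{Organization.} Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:thr} proves the threshold. Section~\ref{sec:hard} gives hardness for weighted and then unweighted networks. The algorithm is in Section~\ref{sec:alg}. Section~\ref{sec:many} studies coexisting optima, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
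A network $G$ on a vertex set $V$ is a symmetric nonnegative matrix $(A_{uv})$, with loops allowed, whose degrees $d_u=\sum_vA_{uv}$ are positive. Put $2M=\sum_ud_u$ and
\[
w_{uv}=\frac{A_{uv}}{2M},\quad \mu_u=\frac{d_u}{2M},\quad B_{uv}=w_{uv}-\mu_u\mu_v.
\]
We call $B$ the \emph{modularity matrix} and $\mu(C)=\sum_{u\in C}\mu_u$ the \emph{volume} of $C$. Conversely, let $\mu$ be a positive probability vector and let $B$ be symmetric with zero row sums. If $B_{uv}\ge-\mu_u\mu_v$ for all $u,v$, then $w=B+\mu\mu^T$ is a network with volumes $\mu$ and modularity matrix $B$.

A CS, or clustering, is a partition $\cC$ of $V$. Let $K_\cC(u,v)$ be $1$ if $u$ and $v$ share a community and $0$ otherwise. The \emph{modularity} of $\cC$ is $Q(\cC)=c(\cC)-s(\cC)$, where
\[
c(\cC)=\sum_{u,v}w_{uv}K_\cC(u,v),\qquad s(\cC)=\sum_{C\in\cC}\mu(C)^2.
\]
A CS with at most $k$ communities has $s(\cC)\ge1/k$. It is \emph{$k$-balanced} if it has $k$ communities of volume $1/k$. The common refinement $\cC\wedge\cD$ satisfies $K_{\cC\wedge\cD}=K_\cC K_\cD$ entrywise.

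Draw $u,v$ independently from $\mu$. The covariance of $K_\cC(u,v)$ and $K_\cD(u,v)$, and the \emph{adjusted Rand index}, are
\begin{align*}
\cov(\cC,\cD)&=s(\cC\wedge\cD)-s(\cC)s(\cD),\\
\ARI(\cC,\cD)&=\frac{2\cov(\cC,\cD)}{s(\cC)(1-s(\cD))+s(\cD)(1-s(\cC))}.
\end{align*}
Thus vertices are weighted by degree, as in modularity itself. On regular graphs this is the index of \cite{HA}, with pairs drawn with replacement. We use it only when $\cC\ne\{V\}$. The denominator then lies in $(0,1]$, so $\ARI\ge2\cov$ whenever $\cov\ge0$.

If $\cC$ is $k$-balanced with $k\ge2$, the denominator is at least $1/k$. In that case
\begin{gather}
\cov(\cC,\cD)=\sum_{C\in\cC,\,D\in\cD}\Big(\mu(C\cap D)-\frac{\mu(D)}k\Big)^2,\label{eq:sq}\\
0\le2\cov(\cC,\cD)\le\ARI(\cC,\cD)\le2k\cov(\cC,\cD).\label{eq:ari}
\end{gather}
So the index vanishes exactly when $\cC$ and $\cD$ are \emph{independent}, meaning that $\mu(C\cap D)=\mu(C)\mu(D)$ for all $C,D$.

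The \emph{distance} between two networks on $V$ is $\frac12\sum_{u,v}|w_{uv}-w'_{uv}|$. Changing $\mu$ by $\epsilon$ in total variation changes $s$ by at most $2\epsilon$ and $\cov$ by at most $6\epsilon$. Hence moving to a network at distance $\epsilon$ changes $Q$ by at most $3\epsilon$ and $\cov$ by at most $6\epsilon$.

\section{The Detectability Threshold}\label{sec:thr}
Let $\mathcal G(k,q)$ be the class of networks with $Q_{OPT}\ge q$ whose optimal CS $\cC^*$ is unique and has at most $k$ communities. Optimality always refers to all clusterings, with any number of communities.

Call the class \emph{detectable} if there are $\delta>0$ and a randomized rule, with no bound on its running time, with the following property. For every $G\in\mathcal G(k,q)$ and every $G'$ within distance $\delta$ of $G$, the rule on input $G'$ returns, with probability at least $\delta$, a CS $\cD$ with $\ARI(\cC^*,\cD)\ge\delta$ in $G$.

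\begin{theorem}\label{th:main}
Let $k\ge2$ and $0<q<1-1/k$. Then $\mathcal G(k,q)$ is detectable if and only if $q>1-2/k$.
\end{theorem}

The two directions are proved below. Throughout the paper,
\[
g(x)=x\Big(x-1+\frac2k\Big),\qquad \gamma=\frac1{k-1}.
\]

\subsection{Detection Above the Threshold}
If many good clusterings were nearly independent, the common refinement of some two of them would beat the optimum.

\begin{lemma}\label{le:second}
Let $\cC_1,\dots,\cC_m$ each have at most $k$ communities and modularity at least $p\ge0$. If $Q_{OPT}\le p+\epsilon$, then
\[
\frac1{m^2}\sum_{i,j}\cov(\cC_i,\cC_j)\ge g(p)-\epsilon.
\]
\end{lemma}
\begin{IEEEproof}
Let $\bar K$ and $\bar s$ be the averages of the $K_{\cC_i}$ and of the $s(\cC_i)$. By Jensen's inequality,
\[
\frac1{m^2}\sum_{i,j}c(\cC_i\wedge\cC_j)=\sum_{u,v}w_{uv}\bar K(u,v)^2\ge(p+\bar s)^2.
\]
Since $Q(\cC_i\wedge\cC_j)\le p+\epsilon$, the average of $s(\cC_i\wedge\cC_j)$ is at least $(p+\bar s)^2-p-\epsilon$. Subtract $\bar s^2$ and use $\bar s\ge1/k$.
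\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main} for $q>1-2/k$]
Put $b=g(q)/3>0$. Choose $0<\delta\le b/13$ so small that $q-9\delta>1-2/k$ and $g(q-9\delta)-6\delta\ge2b$.

Given $G'$, let $p=Q_{OPT}(G')-6\delta$, so that $p\ge q-9\delta$. Call a CS a \emph{candidate} if it has at most $k$ communities and modularity at least $p$ in $G'$. Then $\cC^*$ is a candidate. The rule chooses a maximal set of candidates whose pairwise covariances in $G'$ are below $b$, and it returns a uniformly random member.

Let this set have $m$ members. We have $\cov(\cC,\cC)\le1/4$ for every $\cC$, and $g$ is increasing above $1-2/k$. So Lemma~\ref{le:second} gives $2b\le b+1/(4m)$, that is, $m\le1/(4b)$.

Some member has covariance at least $b$ with $\cC^*$ in $G'$. This follows from maximality or, if $\cC^*$ is itself a member, from Lemma~\ref{le:second} applied to $\cC^*$ alone. That member is returned with probability at least $4b\ge\delta$. Its ARI with $\cC^*$ in $G$ is at least $2(b-6\delta)\ge\delta$.
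\end{IEEEproof}

\subsection{Impossibility Up to the Threshold}
Let $k\ge3$ and $V=\mathbb Z_k^R$, with inner product $\langle f,h\rangle=k^{-R}\sum_xf(x)\overline{h(x)}$. A symmetric stochastic matrix $T$ defines a network $w=k^{-R}T$ with uniform $\mu$. We consider matrices for which each character $x\mapsto e^{2\pi\mathrm i\,a\cdot x/k}$ is an eigenvector, with an eigenvalue $\lambda_S$ depending only on the support $S$ of $a$.

The \emph{coordinate clustering} $\cP_i$ consists of the $k$ sets $\{x:x_i=a\}$. These $R$ clusterings are $k$-balanced and pairwise independent, and
\[
Q(\cP_i)=\Big(1-\frac1k\Big)\lambda_{\{i\}}=\frac{\lambda_{\{i\}}}{1+\gamma}.
\]
The usual bound by the second eigenvalue misses this value by the factor $1+\gamma$. The next lemma recovers that factor.

\begin{lemma}\label{le:cert}
Let $q>0$, and suppose that
\begin{equation}\label{eq:cert}
\lambda_S+q(-\gamma)^{|S|}\le q\quad\text{for all }S\ne\emptyset.
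\end{equation}
Then $Q_{OPT}\le q$. If $Q(\cC)=q$, then no community of $\cC$ contains two points that differ in every coordinate. Moreover, the indicator of each community is then a combination of the constant function and characters whose supports give equality in \eqref{eq:cert}.
\end{lemma}
\begin{IEEEproof}
Let $U$ be the stochastic matrix that moves every coordinate independently to a uniformly random \emph{different} value. Its eigenvalues are $(-\gamma)^{|S|}$. Let $J$ be the projection onto the constants. The matrix
\[
\Psi=qI+J-T-qU
\]
vanishes on the constants, so by \eqref{eq:cert} it is positive semidefinite. Summing over the indicators $f$ of the communities of $\cC$, and using $\sum_f\langle f,f\rangle=1$, we get
\begin{align*}
Q(\cC)&=\sum_f\langle f,(T-J)f\rangle\\
&=q-q\sum_f\langle f,Uf\rangle-\sum_f\langle f,\Psi f\rangle.
\end{align*}
Each $\langle f,Uf\rangle$ is nonnegative because $f$ and $U$ have nonnegative entries. Thus $Q(\cC)\le q$. Equality forces every subtracted term to vanish, which gives the two stated conditions.
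\end{IEEEproof}

The \emph{noisy cube} with parameters $\rho_1,\dots,\rho_R$ is the network in which $T$ independently keeps each coordinate $j$ with probability $\rho_j$ and otherwise resamples it uniformly. Here $\lambda_S=\prod_{j\in S}\rho_j$.

\begin{lemma}\label{le:cube}
Let $0<q\le1-2/k$ and $\rho=q(1+\gamma)$. A noisy cube with positive parameters and $\max_j\rho_j=\rho$ has $Q_{OPT}=q$, attained by each $\cP_j$ with $\rho_j=\rho$. There is no other optimum if $q<1-2/k$, or if only one parameter equals $\rho$.
\end{lemma}
\begin{IEEEproof}
For $S=\{j\}$, condition \eqref{eq:cert} reads $\rho_j\le\rho$. For $|S|\ge2$, its left side is at most $\rho^2+q\gamma^2$, since $\rho,\gamma<1$. As $(1-\gamma)/(1+\gamma)=1-2/k$, we have
\begin{equation}\label{eq:level2}
\rho^2+q\gamma^2-q=(1+\gamma)^2g(q),
\end{equation}
which is at most $0$. Lemma~\ref{le:cert} gives the first claim.

Under either extra assumption, \eqref{eq:cert} is strict for $|S|\ge2$. The indicator of a community in an optimal CS is therefore a sum of functions of single coordinates $j$ with $\rho_j=\rho$. If two of these functions were nonconstant, the sum would take at least three values. So the community is $\{x:x_j\in A\}$ for one such $j$. It contains no two points differing everywhere, hence $|A|=1$. Such sets intersect when they use different coordinates, so all communities use the same one.
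\end{IEEEproof}

\begin{lemma}\label{le:bessel}
Let $\cP_1,\dots,\cP_R$ be pairwise independent $k$-balanced partitions of any finite probability space. Then every partition $\cD$ satisfies $\sum_i\cov(\cP_i,\cD)\le1/k$.
\end{lemma}
\begin{IEEEproof}
For $D\in\cD$ let $f_{D,i}=\E[1_D\mid\cP_i]-\mu(D)$. These are projections of $1_D$ onto pairwise orthogonal subspaces of $L^2(\mu)$, so $\sum_i\|f_{D,i}\|^2\le\mu(D)$. By \eqref{eq:sq}, $\sum_D\|f_{D,i}\|^2=k\cov(\cP_i,\cD)$. Summing the first inequality over $D$ proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main} for $q\le1-2/k$]
Here $k\ge3$, and it suffices to treat $q=1-2/k$. Given $\delta>0$, choose $R>2/\delta^2$. Put $\rho=q(1+\gamma)$ and choose a rational $\beta$ with $0<\beta<\min(\rho,\delta/R)$.

Let $G'$ be the noisy cube with all parameters $\rho$. Obtain $G_i$ by lowering every parameter except the $i$th to $\rho-\beta$. Coupling the coordinates shows that $G_i$ is within distance $R\beta<\delta$ of $G'$. By Lemma~\ref{le:cube}, $G_i$ belongs to $\mathcal G(k,q)$ and its optimum is $\cP_i$.

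Let $\cD$ be the output of any rule on $G'$. By \eqref{eq:ari} and Lemma~\ref{le:bessel}, the numbers $\ARI(\cP_i,\cD)$ are nonnegative and sum to at most $2$. One of them has expectation at most $2/R<\delta^2$. By Markov's inequality, the rule fails for that $G_i$.
\end{IEEEproof}

\section{Hardness of Finding a Similar Clustering}\label{sec:hard}
An algorithm that sees the exact network faces the same obstacle, because a hard problem can decide which coordinate clustering is optimal. We use the theorem of Valiant and Vazirani \cite{VV} in the following form. Suppose that a randomized polynomial-time algorithm finds, with probability at least $2/3$, the satisfying assignment of every CNF formula that has exactly one. Then \textbf{NP}~=~\textbf{RP}.

\subsection{Hardness in Weighted Graphs}
\begin{theorem}\label{th:weighted}
Fix $k\ge3$, $0<q<1-2/k$ and $0<\delta<1$. Suppose that a randomized polynomial-time algorithm, on every $G\in\mathcal G(k,q)$ whose optimum $\cC^*$ is $k$-balanced, returns with probability at least $\delta$ a CS $\cD$ with $\ARI(\cC^*,\cD)\ge\delta$. Then \textbf{NP}~=~\textbf{RP}.
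\end{theorem}
\begin{IEEEproof}
Let $R=\lceil16/\delta^2\rceil$. Fix rationals $q_0<1-2/k$ and $0<\tau\le\delta/(24k)$ with $(1-\tau)^2q_0>q$. Let $B^0$ be the modularity matrix of the noisy cube with all parameters $q_0(1+\gamma)$. This cube has constant size, all its weights are positive, and $B^0_{xx}>0$ for all $x$. By Lemma~\ref{le:cube} there is a constant $\Delta>0$ such that each of its clusterings other than $\cP_1,\dots,\cP_R$ has modularity at most $q_0-\Delta$.

Let $\Phi$ be a formula on $\ell$ variables with a unique satisfying assignment $y^*$. Suppose we hold distinct strings $\pi_1,\dots,\pi_r$ of equal length, with $r\le R$, and that $\pi_i$ is a prefix of $y^*$ for an unknown $i$. We build a network whose optimum restricts to $\cP_i$ on the cube, and use it to shorten the list.

\emph{Encoding the formula}: Take a circuit of AND and NOT gates with inputs $y$ and $z_1,\dots,z_R$. It accepts when $\Phi(y)$ holds and, for some $j\le r$, we have $z_j=1$ and $\pi_j$ is a prefix of $y$. Let $W$ contain a Boolean variable for each bit of $y$ and each gate, together with a complementary variable for each of these. Let $H$ be the sum of the following penalties:
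\begin{itemize}
\item $ab-2ac-2bc+3c$ for each gate $c=a\wedge b$;
\item $(a+b-1)^2$ for each NOT gate or complementary pair $a,b$;
\item $1-a$ for the output gate $a$.
\end{itemize}
Each penalty is nonnegative on Boolean values and vanishes exactly when its constraint holds. Among assignments in which $z$ is a unit vector, $H$ therefore has exactly one zero. That assignment has $z_i=1$ and sets exactly half of $W$ to $1$.

Add a variable $o$ fixed to $0$. The identities $[a=b]=1-a-b+2ab$ and $[a=o]=1-a$ let us write
\[
-2H=\text{constant}+\sum_{\{a,b\}}h_{ab}\,[a=b]
\]
with integers $h_{ab}$. The number $\Lambda=1+\sum|h_{ab}|$ is polynomially bounded.

\emph{Reduction}: The vertices are the cube, the set $W$, and new vertices $f_2,\dots,f_{k-1}$. Their individual volumes are $(1-\tau)k^{-R}$, $2\tau/(k|W|)$ and $\tau/k$, respectively. Let $t_a$ be the cube point $(a,\dots,a)$. Identify $o$ with $t_0$, and $z_j$ with the $j$th unit vector of the cube. Form a symmetric matrix $Y$ by adding up these off-diagonal entries:
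\begin{itemize}
\item $h_{ab}$ on each pair $\{a,b\}$;
\item for $v\in W$, $\Lambda$ on $\{v,t_0\}$ and $\{v,t_1\}$, and $-3\Lambda$ on $\{v,t_2\}$;
\item for $a\ge2$, $\Lambda$ on $\{f_a,t_a\}$ and $-2\Lambda$ on $\{f_a,t_0\}$.
\end{itemize}
Choose the diagonal so that the rows sum to zero. Then $Y_{vv}\ge1$ for every $v$ outside the cube. Pad $B^0$ with zeros and set
\[
B=(1-\tau)^2B^0+\epsilon Y.
\]
A sufficiently large, polynomially bounded integer $1/\epsilon$ ensures that $B_{uv}\ge-\mu_u\mu_v$ and $B_{uu}>0$ for all $u,v$, and that
\begin{equation}\label{eq:small}
2\epsilon\sum_{u,v}|Y_{uv}|<\min\{(1-\tau)^2\Delta,\ (1-\tau)^2q_0-q\}.
\end{equation}
So $B$ and $\mu$ define a network $G$.

\emph{The optimum}: By \eqref{eq:small}, $Q_{OPT}>q$, and every optimal CS restricts on the cube to some $\cP_j$. Give label $a$ to the community containing $t_a$. Then $z_j$ has label $1$ and the other $z$'s have label $0$.

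Each $f_a$ must have label $a$, since its only positive off-diagonal entry is with $t_a$. Each $v\in W$ must have label $0$ or $1$. Otherwise, moving it to label $0$ would gain at least $2\epsilon(\Lambda-\sum|h_{ab}|)>0$.

On clusterings of this form the labels are a Boolean assignment with $z$ a unit vector, and the modularity is a constant minus $4\epsilon H$. Hence the optimum $\cC^*$ is unique and restricts to $\cP_i$. Each of its communities receives volume $\tau/k$ from outside the cube, so it is $k$-balanced.

\emph{Decoding}: Let $\cov_0$ denote covariance with respect to $\mu$ conditioned on the cube. Say that $\cD$ \emph{votes} for $j$ if $\cov_0(\cP_j,\cD)\ge\delta/(4k)$. By Lemma~\ref{le:bessel}, any $\cD$ casts at most $4/\delta$ votes. If $\ARI(\cC^*,\cD)\ge\delta$, then \eqref{eq:ari} gives
\[
\cov_0(\cP_i,\cD)\ge\frac{\delta}{2k}-6\tau\ge\frac{\delta}{4k},
\]
so $\cD$ votes for $i$.

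Run the algorithm $O(\delta^{-2}\log(2\ell))$ times on $G$, and keep the strings that receive a vote in at least a $\delta/2$ fraction of the runs. At most $8/\delta^2\le R/2$ strings are kept. By Hoeffding's inequality, $\pi_i$ is kept with probability at least $1-1/(3\ell)$.

Extend each kept string by $0$ and by $1$, which gives a new list of at most $R$ strings. Starting from the empty string, after $\ell$ rounds the list contains $y^*$ with probability at least $2/3$. We find $y^*$ by testing each member.
\end{IEEEproof}

Every extension of every $\cP_j$ has modularity within $2\epsilon\sum|Y_{uv}|$ of $Q_{OPT}$. This gap can be made inverse polynomial, so approximating the value of these instances is trivial.

\subsection{Hardness in Unweighted Graphs}
\begin{theorem}\label{th:simple}
Theorem~\ref{th:weighted} remains true when the inputs are restricted to regular unweighted graphs without loops or multiple edges. So does the impossibility part of Theorem~\ref{th:main}.
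\end{theorem}

We replace each vertex by a \emph{cloud} of vertices that no optimal CS splits. A CS of $G$ \emph{lifts} to the new graph by replacing each vertex with its cloud.

\begin{lemma}\label{le:lift}
Let $G$ satisfy $B_{uu}>0$ for all $u$. Let $L$ be a positive integer such that all the numbers $L\mu_u$ and $a_{uv}=Lw_{uv}/(\mu_u\mu_v)$ are integers. In time polynomial in $L$ one can construct a simple regular graph $\hat G$ in which the cloud $V_u$ has volume $\mu_u$, lifting preserves modularity, and every optimal CS is a lift.
\end{lemma}
\begin{IEEEproof}
\emph{Construction}: Note that $a_{uv}\le L/\mu_v\le L^2$. Let $\mathbb F$ be a field of characteristic two and size $F$, where $L^2<F\le2L^2$. Order its nonzero elements, and let $\Gamma_{uv}$ consist of the first $a_{uv}$ of them. Put $V_u=\{1,\dots,L\mu_u\}\times\mathbb F^2\times\mathbb F$. Join $(i,x,y)\in V_u$ to $(j,x',y')\in V_v$ when
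\begin{equation}\label{eq:edge}
y+y'+x_1x_2'+x_2x_1'\in\Gamma_{uv}.
\end{equation}
This relation is symmetric. It has no loops, because the expression vanishes when the two vertices coincide.

There are $n=LF^3$ vertices, each of degree $d=\sum_vL\mu_vF^2a_{uv}=L^2F^2$. The number of adjacent ordered pairs in $V_u\times V_v$ is $nd\,w_{uv}$. Hence lifting preserves volumes and modularity.

\emph{Mixing}: Let $\hat A$ be the adjacency matrix, and let $\bar A$ have the constant entry $a_{uv}/F$ on $V_u\times V_v$. We claim that $\|\hat A-\bar A\|\le d/F$ in operator norm.

For $e\in\mathbb F$, let $N_e$ be the $0/1$ matrix on $\mathbb F^2\times\mathbb F$ recording when the expression in \eqref{eq:edge} equals $e$. For each additive character $\chi$ of $\mathbb F$, it maps $h(x)\chi(y)$ to
\[
\chi(e)\chi(y)\sum_{x'}\chi(x_1x_2'+x_2x_1')\,h(x').
\]
For trivial $\chi$ this agrees with the action of $\mathbf 1\mathbf 1^T/F$. For nontrivial $\chi$, that matrix acts as zero, while $N_e$ acts on $h$ as a Hadamard matrix of order $F^2$. Thus $\|N_e-\mathbf 1\mathbf 1^T/F\|=F$.

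The block of $\hat A-\bar A$ indexed by $(u,i)$ and $(v,j)$ therefore has norm at most $a_{uv}F$. These bounds form a symmetric matrix with row sums $L^2F=d/F$, which proves the claim.

\emph{Clouds are not split}: Take a CS $\hat\cC$ of $\hat G$. Let $p_{uC}$ be the fraction of $V_u$ in community $C$, and put $\sigma_u=1-\sum_Cp_{uC}^2$. Subtracting the cloud averages from $1_C$ leaves a vector $h_C$, and $\sum_Ch_C^Th_C=n\sum_u\mu_u\sigma_u$. The symmetric matrix $\hat A-\bar A$ annihilates vectors that are constant on clouds. Consequently
\[
Q_{\hat G}(\hat\cC)\le\sum_C\sum_{u,v}B_{uv}p_{uC}p_{vC}+\frac1F\sum_u\mu_u\sigma_u.
\]
Now place each vertex $u$ of $G$ independently in community $C$ with probability $p_{uC}$. The expected modularity is
\[
\sum_C\sum_{u,v}B_{uv}p_{uC}p_{vC}+\sum_uB_{uu}\sigma_u.
\]
Since $B_{uu}>0$, the integer $a_{uu}$ exceeds $L$. So $B_{uu}=\mu_u^2(a_{uu}/L-1)\ge\mu_u/L^2>\mu_u/F$. If $\hat\cC$ splits a cloud, then some $\sigma_u$ is positive and some lift is strictly better than $\hat\cC$.
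\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:simple}]
In the network of Theorem~\ref{th:weighted}, $\mu$ takes at most three values, each a ratio of polynomially bounded integers. The entries of $B$ have a polynomially bounded common denominator. So Lemma~\ref{le:lift} applies with a polynomially bounded $L$, and the unique optimum of $\hat G$ is the lift of $\cC^*$. The decoding is unchanged if we condition on the clouds of the cube vertices. On that space the lifts of the $\cP_j$ are still balanced and pairwise independent, so Lemma~\ref{le:bessel} applies to every output $\cD$.

For Theorem~\ref{th:main}, apply the construction to $G',G_1,\dots,G_R$ with the same $L$, field and ordering. For each pair $u,v$ the resulting sets $\Gamma_{uv}$ are nested, so distances are preserved. The same proof then applies.
\end{IEEEproof}

\section{A Semidefinite Algorithm}\label{sec:alg}
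The rule of Section~\ref{sec:thr} uses exhaustive search. We now give an efficient method for modularity above
\[
q_k=\Big(1-\frac1k\Big)\cos\frac{\pi}{2k}=1-\frac1k-\frac{\pi^2}{8k^2}+O(k^{-3}).
\]
For matrices, write $\langle X,Y\rangle_\mu=\sum_{u,v}\mu_u\mu_vX_{uv}Y_{uv}$, with norm $\|X\|_\mu$. Consider the convex program
\begin{align}
\min\quad&\|X\|_\mu^2\label{eq:sdp}\\
\text{s.t.}\quad&X\succeq0,\qquad X_{uu}=1\quad\forall u,\nonumber\\
&\sum_{u,v}\mu_u\mu_vX_{uv}=0,\quad\sum_{u,v}w_{uv}X_{uv}\ge q(1+\gamma).\nonumber
\end{align}
As usual, we omit the arbitrarily small additive loss caused by solving it numerically.

\begin{algorithm}
\caption{SDP to Detect the Optimal CS}\label{alg}
\begin{algorithmic}[1]
\State Solve \eqref{eq:sdp} and write $X_{uv}=x_u\cdot x_v$ with unit vectors $x_u$.
\State Split the vectors by a uniformly random hyperplane through the origin.
\State Return the resulting CS $\cD$.
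\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sdp}
Let $k\ge2$. If $G$ has a $k$-balanced optimal CS $\cC^*$ and $Q_{OPT}\ge q>q_k$, then Algorithm~\ref{alg} satisfies
\[
\E\,\ARI(\cC^*,\cD)\ge\frac{4k}{\pi^2}(q-q_k).
\]
\end{theorem}
\begin{IEEEproof}
We give two bounds on $\xi=\E\cov(\cC^*,\cD)$. One is useful when $\|X\|_\mu$ is large and the other when it is small.

The matrix $X^*=(kK_{\cC^*}-\mathbf 1\mathbf 1^T)/(k-1)$ is the Gram matrix obtained by sending the communities to the vertices of a regular simplex, and it is feasible. Since $X$ has minimum norm in a convex set containing $X^*$, we have $\langle X^*,X\rangle_\mu\ge\|X\|_\mu^2$.

Hyperplane rounding gives $\E K_\cD=\frac12+\frac1\pi\arcsin X$, entrywise. The matrix $\arcsin X-X$ is a nonnegative combination of entrywise powers of $X$, so it is positive semidefinite. Also $\cov(\cC^*,\cD)=(1-\frac1k)\langle X^*,K_\cD\rangle_\mu$. Therefore
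\begin{equation}\label{eq:one}
\xi=\frac{k-1}{\pi k}\langle X^*,\arcsin X\rangle_\mu\ge\frac{k-1}{\pi k}\|X\|_\mu^2.
\end{equation}

Next, $c(\cC^*\wedge\cD)\ge c(\cC^*)+c(\cD)-1$, while $Q(\cC^*\wedge\cD)\le Q(\cC^*)$. Hence
\begin{equation}\label{eq:ref}
\cov(\cC^*,\cD)\ge\frac{1-s(\cD)}k-(1-c(\cD)).
\end{equation}
The inequality $\arcsin t\le t+t^2$ and the zero-mean constraint give $\E(1-s(\cD))\ge\frac12-\frac1\pi\|X\|_\mu^2$.

Put $\phi=\pi/(2k)\le\pi/4$. For $0\le\theta\le\pi$ we have
\[
\cos\theta\le\cos\phi-(\theta-\phi)\sin\phi.
\]
On $[0,\pi/2]$ this follows from concavity. On $[\pi/2,\pi]$ the cosine is convex, so it remains only to check $\theta=\pi$. There the right side decreases with $\phi$ and is at least $(1-3\pi/4)/\sqrt2>-1$. Taking $\theta=\arccos X_{uv}$ and averaging with weights $w_{uv}$ yields
\[
\E(1-c(\cD))\le\frac1{2k}-\zeta,\qquad\zeta=\frac{q(1+\gamma)-\cos\phi}{\pi\sin\phi}.
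\]
Now \eqref{eq:ref} gives $\xi\ge\zeta-\|X\|_\mu^2/(\pi k)$. Adding $k-1$ times this inequality to \eqref{eq:one}, we obtain
\[
\xi\ge\Big(1-\frac1k\Big)\zeta=\frac{q-q_k}{\pi\sin\phi}.
\]
The theorem follows from \eqref{eq:ari} and $\sin\phi\le\pi/(2k)$.
\end{IEEEproof}

\section{Which Clusterings Can Be Optimal Together?}\label{sec:many}
For two clusterings this question has a complete answer. The probability that two vertices drawn independently from $\mu$ are separated by both $\cC$ and $\cD$ is
\[
\operatorname{sep}(\cC,\cD)=(1-s(\cC))(1-s(\cD))+\cov(\cC,\cD).
\]

\begin{theorem}\label{th:pair}
In every network, any two clusterings satisfy
\begin{equation}\label{eq:pair}
Q(\cC)+Q(\cD)-Q_{OPT}\le\operatorname{sep}(\cC,\cD).
\end{equation}
Given $\mu$, $\cC$ and $\cD$, there is a network with volumes $\mu$ in which both are optimal with modularity $q$ if and only if $0\le q\le\operatorname{sep}(\cC,\cD)$.
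\end{theorem}
\begin{IEEEproof}
We have $Q_{OPT}\ge Q(\cC\wedge\cD)\ge c(\cC)+c(\cD)-1-s(\cC\wedge\cD)$, which rearranges to \eqref{eq:pair}. Together with $Q_{OPT}\ge0$, this proves necessity.

For sufficiency, let $0\le\alpha\le1$. Put $B_{uv}=-\alpha\mu_u\mu_v$ on the pairs separated by both clusterings, and $B_{uv}=0$ on the other pairs of distinct vertices. Choose the diagonal, which is then nonnegative, so that the rows sum to zero. This defines a network. No off-diagonal entry is positive, so every CS has modularity at most $\operatorname{tr}B=\alpha\operatorname{sep}(\cC,\cD)$. Both $\cC$ and $\cD$ attain this value.
\end{IEEEproof}

This yields a guarantee for the output $\cD$ of any heuristic. Suppose that $\cC^*$ and $\cD$ have at most $k$ communities and $Q(\cD)>(1-1/k)^2$. Both $s(\cC^*)$ and $s(\cD)$ are at most $1-Q(\cD)$, so \eqref{eq:pair} gives
\[
\ARI(\cC^*,\cD)\ge\frac{Q(\cD)-(1-1/k)^2}{1-Q(\cD)}>0.
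\]
The constant $(1-1/k)^2$ is best possible, by Theorem~\ref{th:pair} applied to the rows and the columns of a $k\times k$ array.

Let $N(k,q)$ be the supremum of the number of pairwise independent $k$-balanced optima, over networks with $Q_{OPT}=q$. We have just shown that $N(k,q)\ge2$ exactly when $0\le q\le(1-1/k)^2$. The last theorem shows how $N(k,q)$ diverges at the detectability threshold.

\begin{theorem}\label{th:count}
Let $k\ge3$ and $\kappa=(k-1)/k^2$. If $0<q\le1-2/k$, then $N(k,q)=\infty$. If $1-2/k<q\le1-1/k$, then $N(k,q)\le\lfloor\kappa/g(q)\rfloor$. For all $q>1-2/k$ sufficiently close to $1-2/k$, we also have $N(k,q)\ge\lfloor\kappa/g(q)\rfloor-k$.
\end{theorem}
\begin{IEEEproof}
The first claim follows from Lemma~\ref{le:cube}. For $m$ pairwise independent balanced optima, the average in Lemma~\ref{le:second} is $\kappa/m$. This gives the upper bound.

\emph{Construction}: Put $R=\lfloor\kappa/g(q)\rfloor-k$ and $\eta=1-1/k-q$. Define $T$ on $\mathbb Z_k^R$ as follows. Draw $Z\in\{\lfloor R\eta\rfloor,\lceil R\eta\rceil\}$ with mean $R\eta$, and choose a uniformly random set $A$ of $Z$ coordinates. Move each coordinate in $A$ independently to a uniformly random different value. Then $\lambda_S=\E(-\gamma)^{|S\cap A|}$.

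For $|S|=1$ we get $\lambda_S=1-\eta(1+\gamma)=q(1+\gamma)$. So every $\cP_i$ has modularity $q$, and \eqref{eq:cert} holds with equality. It remains to verify \eqref{eq:cert} for larger $S$ as $q$ decreases to $q_*=1-2/k$. In this limit $R\to\infty$, $\eta\to1/k$ and $Rg(q)\to\kappa$.

\textbf{Case $|S|=2$:} Let $\nu$ be the covariance of the events $1\in A$ and $2\in A$. Then $\lambda_S=(1+\gamma)^2(q^2+\nu)$. By the identity \eqref{eq:level2}, condition \eqref{eq:cert} becomes $g(q)+\nu\le0$. We have
\[
R\eta(1-\eta)+R(R-1)\nu=\operatorname{Var}Z\le\tfrac14
\]
and $\eta(1-\eta)=\kappa-g(q)$. Thus
\[
(R-1)(g(q)+\nu)\le Rg(q)-\kappa+\frac1{4R}\le\frac1{4R}-kg(q).
\]
This is eventually negative, because $4kRg(q)\to4k\kappa>1$.

\textbf{Case $|S|\ge3$:} Any fixed number of the events $i\in A$ become independent in the limit. Choose $j_0\ge3$ with $(1-(1-\gamma)/k)^{j_0}<q_*/2$. The bound $|\lambda_S|\le\E\gamma^{|S\cap A|}$ does not increase as $S$ grows. So eventually $|\lambda_S|\le q/2$ for all $|S|\ge j_0$, and \eqref{eq:cert} follows from $\gamma\le1/2$.

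For each of the finitely many sizes $3\le j<j_0$, the eigenvalue tends to $\rho_*^j$, where $\rho_*=q_*(1+\gamma)$. By \eqref{eq:level2}, $\rho_*^j+q_*\gamma^j<\rho_*^2+q_*\gamma^2=q_*$. So \eqref{eq:cert} eventually holds for these sizes too.

By Lemma~\ref{le:cert}, all $R$ coordinate clusterings are optimal.
\end{IEEEproof}

\section{Conclusion}\label{sec:con}
In the worst case, an optimal CS with at most $k$ communities can be detected after small perturbations exactly when its modularity exceeds $1-2/k$. Below this value, finding anything similar to it is intractable even from an exact copy of a simple regular graph.

Two questions remain open. First, we do not know whether detection is possible in polynomial time for $1-2/k<q\le q_k$, where our rule uses exhaustive search. Second, each of our hard instances has a short explicit list of clusterings, one of which is close to $\cC^*$, and the difficulty lies in choosing it. It would be interesting to know for which $q$ even producing such a list of polynomial length is hard.

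\begin{thebibliography}{99}
\bibitem{NG} M.~E.~J. Newman and M.~Girvan, ``Finding and evaluating community structure in networks,'' \emph{Phys. Rev. E}, vol.~69, 2004.
\bibitem{DLT} T.~N. Dinh, X.~Li, and M.~T. Thai, ``Network clustering via maximizing modularity: Approximation algorithms and theoretical limits,'' arXiv:1602.01016, 2016.
\bibitem{Brandes} U.~Brandes \emph{et al.}, ``On modularity clustering,'' \emph{IEEE Trans. Knowl. Data Eng.}, vol.~20, 2008.
\bibitem{DD} B.~DasGupta and D.~Desai, ``On the complexity of Newman's community finding approach for biological and social networks,'' \emph{J. Comput. Syst. Sci.}, vol.~79, 2013.
\bibitem{KMM} Y.~Kawase, T.~Matsui, and A.~Miyauchi, ``Additive approximation algorithms for modularity maximization,'' \emph{J. Comput. Syst. Sci.}, vol.~117, 2021.
\bibitem{GM} D.~Garc\'ia-Soriano and A.~Miyauchi, ``Hermite brings a laptop: Analyzing Frieze--Jerrum rounding yields improved approximations for clustering problems,'' arXiv:2609.35453, 2026.
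\bibitem{Good} B.~H. Good, Y.-A. de~Montjoye, and A.~Clauset, ``Performance of modularity maximization in practical contexts,'' \emph{Phys. Rev. E}, vol.~81, 2010.
\bibitem{HS} J.~Hossain and A.~E. Sar{\i}y\"uce, ``Core-based hierarchies for efficient GraphRAG,'' arXiv:2603.05207, 2026.
\bibitem{Aref} S.~Aref, M.~Mostajabdaveh, and H.~Chheda, ``Heuristic modularity maximization algorithms for community detection rarely return an optimal partition or anything similar,'' arXiv:2302.14698, 2023.
\bibitem{MS} C.~McDiarmid and F.~Skerman, ``Modularity and random graphs,'' arXiv:2509.22066, 2025.
\bibitem{Decelle} A.~Decelle, F.~Krzakala, C.~Moore, and L.~Zdeborov\'a, ``Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications,'' \emph{Phys. Rev. E}, vol.~84, 2011.
\bibitem{BC} P.~J. Bickel and A.~Chen, ``A nonparametric view of network models and Newman--Girvan and other modularities,'' \emph{PNAS}, vol.~106, 2009.
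\bibitem{Bhamidi} S.~Bhamidi \emph{et al.}, ``The stochastic block model has the overlap graph property for modularity,'' arXiv:2605.10911, 2026.
\bibitem{PSZ} R.~Peng, H.~Sun, and L.~Zanetti, ``Partitioning well-clustered graphs: Spectral clustering works!'' \emph{SIAM J. Comput.}, vol.~46, 2017.
\bibitem{Meila} M.~Meil\u{a}, ``How to tell when a clustering is (approximately) correct using convex relaxations,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{Louf} B.~Louf, C.~McDiarmid, and F.~Skerman, ``Modularity and graph expansion,'' in \emph{Proc. ITCS}, 2024.
\bibitem{ADFS} N.~Alon, I.~Dinur, E.~Friedgut, and B.~Sudakov, ``Graph products, Fourier analysis and spectral techniques,'' \emph{Geom. Funct. Anal.}, vol.~14, 2004.
\bibitem{KS} R.~Kumar and D.~Sivakumar, ``Proofs, codes, and polynomial-time reducibilities,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 1999.
\bibitem{FLN} U.~Feige, M.~Langberg, and K.~Nissim, ``On the hardness of approximating NP witnesses,'' in \emph{Proc. APPROX}, 2000.
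\bibitem{OW} M.~Ogiwara and O.~Watanabe, ``On polynomial-time bounded truth-table reducibility of NP sets to sparse sets,'' \emph{SIAM J. Comput.}, vol.~20, 1991.
\bibitem{GW} M.~X. Goemans and D.~P. Williamson, ``Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming,'' \emph{J. ACM}, vol.~42, 1995.
\bibitem{Nesterov} Y.~Nesterov, ``Semidefinite relaxation and nonconvex quadratic optimization,'' \emph{Optim. Methods Softw.}, vol.~9, 1998.
\bibitem{HSt} S.~B. Hopkins and D.~Steurer, ``Efficient Bayesian estimation from few samples: Community detection and related problems,'' in \emph{Proc. FOCS}, 2017.
\bibitem{HA} L.~Hubert and P.~Arabie, ``Comparing partitions,'' \emph{J. Classification}, vol.~2, 1985.
\bibitem{VV} L.~G. Valiant and V.~V. Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theoret. Comput. Sci.}, vol.~47, 1986.
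\end{thebibliography}

\end{document}
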